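# Efficient Simulacral Learning in Smoothed Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulacrum of a game is a parameter vector together with an equilibrium that reproduces observed behavior. Goktas et al. (2024) posed the problem of learning one and showed how to reach a stationary point of a non-convex loss. We give a global, polynomial-time solution for smooth monotone games on polytopes whose payoffs are affine in the unknown parameters, provided that each game carries a small random linear payoff shock that the learner sees. The games may be chosen adversarially, and each is played once. From one unbiased noisy measurement of each equilibrium, our algorithm predicts equilibria to average error $\varepsilon$ in time polynomial in the dimensions, the noise level, $1/\varepsilon$ and the inverse size of the shocks. It needs neither strong monotonicity nor identifiable parameters. In two-player zero-sum games with shocks uniform on known cubes, one noisy bit about each final score suffices: the learner predicts both players' strategies without ever seeing a move. Assuming local pseudorandom generators, polynomial-time learning becomes impossible if the shocks are removed, or if only one fixed player's strategy is observed.

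## 1 Introduction

A **parametric game** specifies the players' payoffs up to an unknown vector $\theta^\dagger$. An **inverse equilibrium** is a parameter under which a given strategy profile is a Nash equilibrium. When payoffs are affine in the parameter, the inverse equilibria of a profile form a convex set, and this is the basis of efficient methods in inverse game theory (Kuleshov & Schrijvers, 2015; Bertsimas et al., 2015; Goktas et al., 2024).

Data seldom contain the strategy profile itself. We see one draw from a mixed strategy, a noisy aggregate, or only who won. For such data, Goktas et al. (2024) define a **simulacrum**: a parameter and an associated equilibrium that replicate the observations. Both objects are now unknown, so convexity is lost, and their algorithm is only guaranteed to find a stationary point. They also propose using simulacra to predict future behavior, and support this with experiments.

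This leaves the question of whether a simulacrum that provably predicts can be learned efficiently. Prediction includes solving a known game, which is PPAD-hard in general (Chen et al., 2009). We therefore study **monotone games**, a standard class in which equilibria can be computed. It contains convex-concave zero-sum games, zero-sum polymatrix games, Cournot oligopolies with linear demand and convex costs, and the Lagrangians of linear programs. Even here, prediction turns out to be hard in the worst case. Our main result is that an inverse-polynomial random perturbation of the payoffs makes it tractable.

**Contributions.** Our algorithmic results concern smooth monotone games on polytopes, with payoffs affine in $\theta^\dagger$ and an observed random linear shock of size $\sigma$.

First, we give a gradient algorithm that learns a predictive simulacrum from one unbiased measurement per game, in time polynomial in all parameters, including $1/\sigma$ (Theorem 1). The learner need not know the law of the noise or of the shocks. The main step is to show that a list of $O(d^2)$ linear tests, where $d$ is the number of parameters, suffices to detect a wrong prediction.

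Second, for two-player zero-sum games with shocks uniform on known cubes, we obtain the same guarantee from a noisy score alone (Theorem 2). This covers linear programs with unknown constraint matrices and bounded primal and dual solutions, observed only through their optimal values.

Third, assuming local pseudorandom generators, we show that the shocks are necessary, that the dependence on $1/\sigma$ cannot be made polylogarithmic, and that one player's exact strategy cannot replace the score (Theorem 3).

| Reference | Model | Observation | Guarantee |
|---|---|---|---|
| Bertsimas et al. (2015) | Variational inequalities | Equilibria | Convex fit, inconsistent under measurement noise |
| Aswani et al. (2018) | Convex programs | Noisy solutions | Consistent, by enumeration or nonparametric denoising |
| Goktas et al. (2024) | Gradient-dominated Markov games | A function of play | Stationary point in polynomial time |
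| Theorem 1 | Smoothed monotone games | One unbiased measurement | Prediction in polynomial time |
| Theorem 2 | Zero-sum games, known uniform shocks | One bit of the score | Prediction in polynomial time |

*Table 1: Guarantees for learning equilibrium models from observations.*

Our polynomials have very large degree, and we make no claim of practicality. Our class of games is also not a superset of that of Goktas et al., since general Markov games are not monotone.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm and $e_i$ for the standard basis vectors. The Jacobian $\nabla F$ has entries $\partial F_i/\partial x_j$.

**Games.** The set of strategy profiles is a polytope
$$K=\{x\in\mathbb R^N:\ c_j(x):=b_j-\langle a_j,x\rangle\ge0,\ j=1,\dots,M\},$$
the product of the players' strategy sets. It lies in the unit ball and has non-empty interior, so a mixed strategy is represented, after scaling, by all but one of its probabilities.

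Given a **shock** $z\in\mathbb R^N$, each player receives a payoff that depends on $\theta\in\mathbb R^d$, plus $z_ix_i$ for every coordinate $i$ that she controls. Let $F_\theta(x)$ list the negated gradients of the unshocked payoffs, each taken in the player's own strategy. We call $(K,F)$ a **game form**.

**Assumption 1 (Smooth monotone games).**

1. The parameter set $\Theta$ is a compact convex subset of the unit ball.
2. $F_\theta(x)=\Phi_0(x)+\Phi(x)\theta$, where $\Phi$ has columns $\Phi_1,\dots,\Phi_d$.
3. For $\theta\in\Theta$ and $x,y\in K$, we have $\langle F_\theta(x)-F_\theta(y),x-y\rangle\ge0$.
4. For $|\theta|\le1$, we have $|F_\theta|\le1$ and $|\nabla F_\theta|\le1$ on $K$, and $\nabla F_\theta$ is $1$-Lipschitz.

The unit bounds are normalizations. We assume that $\Phi_a$, $\nabla\Phi_a$ and the projection onto $\Theta$ can be evaluated efficiently.

A point $x\in K$ is a **$\delta$-equilibrium** of $(\theta,z)$ if
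$$\langle z-F_\theta(x),y-x\rangle\le\delta\qquad\text{for all }y\in K.$$
Monotonicity makes each payoff concave in the player's own strategy. Hence a $\delta$-equilibrium has exploitability at most $\delta$, and the $0$-equilibria are exactly the Nash equilibria.

**Smoothed shocks.** A random $z$ is **$\sigma$-smooth** if the total variation distance between $z$ and $z+he_i$ is at most $|h|/\sigma$ for all $i$ and $h$. Examples are any fixed vector plus Gaussian noise of variance $\sigma^2$ per coordinate, or plus uniform noise on $[-\sigma,\sigma]^N$. We take $\sigma\le1$.

**Simulacra.** A parameter $\theta^\dagger\in\Theta$ is fixed and hidden. Round $t=1,\dots,T$ proceeds as follows.

1. An adversary who knows the past chooses a game form satisfying Assumption 1 and a $\sigma$-smooth law, from which $z_t$ is drawn.
2. The learner sees the game form and $z_t$, and announces $\theta_t\in\Theta$ and $\hat x_t\in K$.
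3. The players play a Nash equilibrium $x_t^\dagger$ of $(\theta^\dagger,z_t)$, and the learner receives an observation $o_t$.

By Lemma 2 below, $x_t^\dagger$ is almost surely unique. Let $\overline{\mathbb E}$ denote expectation averaged over the $T$ rounds. The announcements form an **$\varepsilon$-simulacrum** if each $\hat x_t$ is an $\varepsilon$-equilibrium of $(\theta_t,z_t)$ and
$$\overline{\mathbb E}\,|\hat x_t-x_t^\dagger|\le\varepsilon .$$

Goktas et al. compare simulated and real observations. We compare the hidden equilibria themselves, and do so before the observation arrives. If the game forms and shocks are i.i.d., then $\theta_t$ at a uniformly random $t$ is a single parameter with the same expected error on a fresh game.

## 3 Simulacral Learning from Noisy Play

Suppose that, given the past, the game form and $z_t$, the observation is a vector with
$$\mathbb E\,o_t=x_t^\dagger,\qquad \mathbb E|o_t|^2\le R^2. \tag{1}$$
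This covers one action profile drawn from a mixed equilibrium, and quantities recorded with zero-mean error. It also covers a single noisy aggregate $\langle v,x_t^\dagger\rangle$ with known, independent, uniform signs $v$, since multiplying the aggregate by $v$ gives (1).

**Theorem 1.** *Under Assumption 1, with $\sigma$-smooth shocks and observations satisfying (1), Algorithm 1 outputs an $\varepsilon$-simulacrum for every*
$$T\ge \mathrm{poly}(d,N,M,R,1/\sigma,1/\varepsilon).$$
*Each round takes polynomial time. The error bound also holds if $\hat x_t$ is replaced by any exact Nash equilibrium of $(\theta_t,z_t)$.*

We now describe the algorithm and the steps of its analysis. Proofs are in Appendix A.1. The starting point is a standard consequence of monotonicity.

**Lemma 1 (Comparison).** *Let $\theta,\theta'\in\Theta$. If $x$ is a $\delta$-equilibrium of $(\theta,z)$ and $x'$ is a $\delta'$-equilibrium of $(\theta',z')$, then*
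$$\langle z'-z,\,x-x'\rangle\le\langle\theta'-\theta,\ \Phi(x)^\top(x-x')\rangle+\delta+\delta'.$$

Let $\hat x$ be an equilibrium of $(\theta_t,z)$, and write
$$\xi=x^\dagger-\hat x,\qquad r=\Phi(\hat x)(\theta^\dagger-\theta_t),\qquad J=\nabla F_{\theta^\dagger}(\hat x).$$
By Lemma 1, the direction $-\Phi(\hat x)^\top\xi$ has inner product $-\langle r,\xi\rangle\ge0$ with $\theta^\dagger-\theta_t$. The direction is affine in $x^\dagger$, so one observation estimates it without bias. In a strongly monotone game the inner product dominates $|\xi|^2$, and a perceptron argument finishes the proof.

That argument fails already for matrix games. If both equilibria are completely mixed, then $r=J^\top\xi$ with $J$ skew-symmetric. Thus $\langle r,\xi\rangle=0$ however large the error is. In this example, however, $\langle Jr,\xi\rangle=|r|^2$. The vector $Jr$ is unknown but quadratic in $\theta^\dagger$, so it lies in the span of $(d+1)^2$ known vectors. We let an **auditor** search this span for a test $u$ that is correlated with $\xi$.

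Two further steps are needed. The first turns a failed test into progress on $\theta$. We solve the simulated game again at the shock $z+\eta u$, which puts $\eta\langle u,\xi\rangle$ on the left side of Lemma 1, provided that the equilibrium barely moves. Smoothing ensures this.

**Lemma 2 (Stability).** *For $\theta\in\Theta$, let $D_\theta(z,s)$ be the diameter of the set of all $s^2$-equilibria of all $(\theta,z')$ with $|z'-z|\le s$. If $z$ is $\sigma$-smooth and $0<s\le1$, then*
$$\mathbb E\,D_\theta(z,s)\le Ls^{3/4},\qquad L:=58N^3/\sigma .$$

The second step handles the boundary of $K$, where $r=J^\top\xi$ fails in the directions of binding constraints. We do not assume that binding and slack constraints are separated by any margin. Instead we weight directions by the geometry of the logarithmic barrier. Let $X_\theta(z)$ be the unique interior point $x$ satisfying
$$z-F_\theta(x)=\tau\sum_{j}\frac{a_j}{c_j(x)}. \tag{2}$$
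It is an $M\tau$-equilibrium and can be computed in polynomial time.

> **Algorithm 1: Audited Simulacral Learning**
>
> **Inputs:** $\tau,\kappa,\eta,\alpha,T$ (see Appendix A.1), $\theta_1\in\Theta$, and $\lambda_1=0\in\mathbb R^{(d+1)\times(d+1)}$.
>
> For $t=1,\dots,T$, given the game form and the shock $z$:
>
> 1. Announce $\theta_t$ and $\hat x=X_{\theta_t}(z)$.
> 2. Set $H=\sum_j a_ja_j^\top/c_j(\hat x)^2$ and $S=\kappa^2I+\tau^2H$.
> 3. Set $\psi_0=-\Phi(\hat x)\theta_t$ and $\psi_b=\Phi_b(\hat x)$ for $b\ge1$. Form the tests $u_{ab}=\kappa^2\,\nabla\Phi_a(\hat x)S^{-1}\psi_b$ for $0\le a,b\le d$.
> 4. Set $u=\sum_{a,b}(\lambda_t)_{ab}u_{ab}$ and $\tilde x=X_{\theta_t}(z+\eta u)$.
> 5. Substituting $o_t$ for $x^\dagger$, form estimates $\hat g,\hat q$ of
> $$g=\Phi(\hat x)^\top(\hat x-x^\dagger)+\frac{\tau}{\kappa\eta}\,\Phi(\tilde x)^\top(\tilde x-x^\dagger),\qquad q_{ab}=\langle u_{ab},x^\dagger-\hat x\rangle .$$
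> 6. Obtain $\theta_{t+1}$ by projecting $\theta_t+\alpha\hat g$ onto $\Theta$. Obtain $\lambda_{t+1}$ by projecting $\lambda_t+\alpha\hat q$ onto the Frobenius ball of radius $2$.

From now on, $\xi$, $r$ and $J$ refer to $\hat x=X_{\theta_t}(z)$. Put $\|v\|_S^2=v^\top Sv$ and $\|v\|_*^2=v^\top S^{-1}v$, and define
$$\gamma=2M\tau-\langle r,\xi\rangle,\qquad u^\dagger=\kappa^2JS^{-1}r,\qquad \rho=\gamma/\tau+\kappa\|r\|_*^2 .$$
We call $\rho$ the **residual**. The test $u^\dagger$ has coefficient matrix $\lambda^\dagger=(1,\theta^\dagger)(1,\theta^\dagger)^\top$. This matrix lies in the auditor's ball and is the same in every round.

**Lemma 3 (Linear tests bound the residual).** *If $2\tau\le\kappa^2$, then at every shock $\gamma\ge M\tau$ and*
$$\rho\le 7\gamma/\tau+\langle u^\dagger,\xi\rangle/\kappa .$$

The right side is affine in $x^\dagger$, and the two gradient updates keep its average bounded. It remains to deduce that the prediction is right. For this we use the residual at neighboring shocks, which the learner never observes.

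**Lemma 4 (Bounded residuals imply prediction).** *Let $B\ge1$, $0<h\le\kappa\le1$, $M\tau\le h^2$ and $2B\tau\le\kappa^2$. Suppose that $D_{\theta_t}(z,h)\le\kappa$ and $D_{\theta^\dagger}(z,h)\le\kappa$, and that $\rho\le B$ at $z$ and at all the points $z\pm he_i$. Then*
$$|\xi(z)|\le\sqrt N\big(\kappa+7\sqrt B\,\kappa^{3/2}/h\big).$$

Lemma 2 allows $\kappa$ to be of order $h^{3/4}$. The bound is then of order $h^{1/8}$, which yields Theorem 1.

## 4 Simulacral Learning from Scores

We now hide the players' actions entirely.

**Assumption 2 (Scores).**

1. There are two players. With $\chi_i=1$ on the first player's coordinates and $\chi_i=-1$ on the second's, the first maximizes and the second minimizes
$$f_\theta(x;z)=f_0(x)+\langle\theta,\phi(x)\rangle+\sum_i\chi_iz_ix_i .$$
The functions $f_0,\phi$ are part of the game form and can be evaluated efficiently, and $|f_\theta(x;0)|\le1$ for $|\theta|\le1$.
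2. The shock $z_t$ is uniform on an axis-parallel cube $Z_t$ of side $2\sigma$ inside the unit ball. The learner is told $Z_t$.
3. Given the past, the game form and $z_t$, the observation $o_t$ is a scalar with mean $V(z_t):=f_{\theta^\dagger}(x_t^\dagger;z_t)$ and second moment at most $R^2$.

The shocks are thus small random handicaps that count toward the score. Since $|V|\le2$, the observation can be a single bit, $o_t\in\{-2,2\}$.

The gradient of $V$ is the equilibrium, up to the signs $\chi_i$. We see only one noisy value of $V$ per game, but a discrete integration by parts moves the derivative onto the test. The learner can evaluate the test at other shocks by simulation.

**Lemma 5 (Tests from scores).** *Fix a round, with cube $Z$. Let $m:Z\to\mathbb R^N$ be measurable with $|m|\le2$, and let $\ell>0$. Put $\bar m_i(y)=m_i(y)$ if both $y$ and $y+\ell e_i$ lie in $Z$, and $\bar m_i(y)=0$ otherwise. Then*
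$$Y=\frac o\ell\sum_i\chi_i\big(\bar m_i(z-\ell e_i)-\bar m_i(z)\big)$$
*satisfies $|\mathbb EY-\mathbb E\langle m(z),x^\dagger(z)\rangle|\le6N\ell/\sigma$ and $\mathbb EY^2\le(4NR/\ell)^2$.*

Each coordinate of $g$ and $q$ depends on $x^\dagger$ through one term $\langle m(z),x^\dagger\rangle$ with $|m|\le2$. The **score version** of Algorithm 1 estimates these terms by Lemma 5. To reproduce the scores as well, it sets $\hat V=f_{\theta_t}(\hat x;z)$ and adds
$$\frac{M\tau}{\varepsilon}\,\phi(\hat x)\,(V-\hat V)$$
to $g$, with $o_t$ as the estimate of $V$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $T\ge\mathrm{poly}(d,N,M,R,1/\sigma,1/\varepsilon)$, the score version of Algorithm 1 outputs an $\varepsilon$-simulacrum and satisfies*
$$\overline{\mathbb E}\,(V-\hat V)^2\le\varepsilon.$$
*Each round takes polynomial time.*

**Remark.** Consider linear programs whose objectives, right-hand sides and constraint matrices are affine in $\theta^\dagger$, and whose primal and dual solutions lie in known boxes. Their Lagrangians are zero-sum games, and the shocks perturb the objective and the right-hand side. Theorem 2 then predicts primal and dual solutions from noisy optimal values.

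## 5 Limits of Simulacral Learning

Our lower bounds use the following assumption on Goldreich's (2000) generator, in the form given by Daniely & Vardi (2021).

**Assumption 3 (Local pseudorandom generators).** For every $p>1$ there are a constant $k$ and a predicate $P:\{\pm1\}^k\to\{\pm1\}$ with the following property. Let $w\in\{\pm1\}^n$ be uniform, and let $I_1,\dots,I_{n^p}$ be independent uniform $k$-tuples of distinct indices. No probabilistic polynomial-time algorithm that is given the tuples distinguishes the labels $P(w_{I_t})$ from independent uniform signs with advantage greater than $1/3$.

**Theorem 3.** *Under Assumption 3, no polynomial-time learner outputs an $\varepsilon$-simulacrum for all $T\ge T_0$ in any of the following settings, even for zero-sum matrix games satisfying Assumption 1.*

1. *There are no shocks, the equilibrium and its value are observed exactly, and $T_0=\mathrm{poly}(d,N,M,1/\varepsilon)$.*
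2. *The shocks are as in Assumption 2, both a sampled action profile and a one-bit score are observed, and $T_0=\mathrm{poly}(d,N,M,1/\varepsilon,\log(1/\sigma))$.*
3. *The shocks are as in Assumption 2, only the exact strategy of one fixed player is observed, and $T_0=\mathrm{poly}(d,N,M,1/\varepsilon,1/\sigma)$.*

*This remains true if the learner need not output parameters and need only predict one player whose equilibrium strategy is almost surely unique.*

Thus a noisy measurement of one random coordinate suffices for efficient learning, and so does one bit of the score, while exact knowledge of one fixed player's strategy does not.

## A Appendix

### A.1 Omitted Proofs

Within a round we condition on the past and on the adversary's choices. Let $x^\dagger(z)$ be the least-norm equilibrium of $(\theta^\dagger,z)$. Then $\hat x,\xi,r,\gamma,\rho$ are measurable functions on all of $\mathbb R^N$. The function $D_\theta(\cdot,s)$ is upper semicontinuous, and hence measurable.

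**Proof of Lemma 1.** Test each equilibrium condition at the other point and add. This gives
$$\langle z'-z,x-x'\rangle\le\langle F_{\theta'}(x')-F_\theta(x),x-x'\rangle+\delta+\delta'.$$
By monotonicity, replacing $F_{\theta'}(x')$ with $F_{\theta'}(x)$ can only increase the right side. Finally, $F_{\theta'}(x)-F_\theta(x)=\Phi(x)(\theta'-\theta)$. ∎

**Proof of Lemma 2.** Write $\omega(s)=\mathbb E D_\theta(z,s)$ and let $s\le s'\le1$. Fix $i$, and let $x^\pm$ be the least-norm equilibria of $(\theta,z\pm s'e_i)$.

Let $x$ be an $s^2$-equilibrium of $(\theta,z+v)$ with $|v|\le s$. Lemma 1 gives $\langle\pm s'e_i-v,\,x-x^\pm\rangle\le s^2$. Since $|x-x^\pm|\le D_\theta(z,s')$, it follows that
$$x_i^--\frac{sD_\theta(z,s')+s^2}{s'}\ \le\ x_i\ \le\ x_i^++\frac{sD_\theta(z,s')+s^2}{s'} .$$

The variables $x_i^\pm$ are one $[-1,1]$-valued function evaluated at $z\pm s'e_i$. Smoothness therefore gives $\mathbb E(x_i^+-x_i^-)\le4s'/\sigma$. Summing the lengths of these intervals over $i$, we obtain
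$$\omega(s)\le N\Big(\frac{4s'}\sigma+\frac{2s\,\omega(s')+2s^2}{s'}\Big).$$

We apply this three times, starting from $\omega\le2$:

- $s'=s^{1/2}$ gives $\omega(s)\le10Ns^{1/2}/\sigma$;
- $s'=s^{2/3}$ then gives $\omega(s)\le26N^2s^{2/3}/\sigma$;
- $s'=s^{3/4}$ then gives $\omega(s)\le58N^3s^{3/4}/\sigma$. ∎

Letting $s\to0$ shows that the equilibrium is almost surely unique.

**Proof of Lemma 3.** Let $\nu=z-F_{\theta_t}(\hat x)$ and $\|v\|_H^2=v^\top Hv$. For $y\in K$, define
$$\Gamma(y):=2M\tau+\langle\nu,\hat x-y\rangle=\tau\sum_j\Big(1+\frac{c_j(y)}{c_j(\hat x)}\Big),$$
where the equality follows from (2). Thus $\Gamma\ge M\tau$ on $K$, which says that $\hat x$ is an $M\tau$-equilibrium. Moreover,
$$\tau\|y-\hat x\|_H\le\tau\sum_j\Big|1-\frac{c_j(y)}{c_j(\hat x)}\Big|\le\Gamma(y). \tag{3}$$
By Cauchy–Schwarz, $\langle\nu,v\rangle\le\tau\sqrt M\|v\|_H$ for every $v$. Hence $\|\nu\|_*\le\sqrt M$.

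Next consider
$$Q(y)=\langle F_{\theta^\dagger}(y)-z,\ y-x^\dagger\rangle .$$
Monotonicity and the equilibrium condition give $Q\ge0$ on $K$. Since $F_{\theta^\dagger}(\hat x)-z=r-\nu$, we have
$$Q(\hat x)+\Gamma(x^\dagger)=\gamma,\qquad \nabla Q(\hat x)=r-\nu-J^\top\xi .$$
In particular,
$$M\tau\le\Gamma(x^\dagger)\le\gamma,\qquad Q(\hat x)\le\gamma. \tag{4}$$

By Assumption 1, $\nabla Q$ is $4$-Lipschitz. If $\|v\|_S\le\tau$, then $|v|\le\tau/\kappa$ and $\|v\|_H\le1$. The latter means $|\langle a_j,v\rangle|\le c_j(\hat x)$ for every $j$, so $\hat x+v\in K$. Therefore
$$0\le Q(\hat x+v)\le\gamma+\langle\nabla Q(\hat x),v\rangle+2\tau^2/\kappa^2 .$$
Minimizing over these $v$ gives $\|\nabla Q(\hat x)\|_*\le\gamma/\tau+1$. Consequently,
$$\|r-J^\top\xi\|_*\le\gamma/\tau+1+\sqrt M\le3\gamma/\tau .$$

Finally, $\|r\|_*\le|r|/\kappa\le2/\kappa$, so
$$\frac{\langle u^\dagger,\xi\rangle}\kappa=\kappa\langle S^{-1}r,J^\top\xi\rangle\ge\kappa\|r\|_*^2-\kappa\|r\|_*\,\|r-J^\top\xi\|_*\ge\kappa\|r\|_*^2-\frac{6\gamma}\tau .$$
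Adding $7\gamma/\tau$ to both sides proves the lemma. ∎

**Proof of Lemma 4.** Fix one of the points $z'=z\pm he_i$, and use primes for quantities at $z'$. Write $x=x^\dagger(z)$, $x'=x^\dagger(z')$ and $v=x'-x$.

The diameter bounds give $|v|\le\kappa$ and $|\hat x'-\hat x|\le\kappa$, where the second uses $M\tau\le h^2$. Hence $|\nu'-\nu|\le h+\kappa\le2\kappa$. The residual bounds give $\gamma,\gamma'\le B\tau\le\kappa^2$ and $\|r\|_*\le\sqrt{B/\kappa}$.

The functions $\Gamma$ and $\Gamma'$ are affine, with gradients $-\nu$ and $-\nu'$. Using (4),
$$\Gamma(x')+\Gamma'(x)=\Gamma(x)+\Gamma'(x')+\langle\nu'-\nu,v\rangle\le4\kappa^2 .$$
Since $\Gamma'(x)\ge0$, we get $\Gamma(x')\le4\kappa^2$. By (3) and the triangle inequality through $\hat x$,
$$\|v\|_S\le\kappa|v|+\tau\|v\|_H\le\kappa^2+\Gamma(x')+\Gamma(x)\le6\kappa^2 .$$

Now apply Lemma 1 to $\hat x$ at $(\theta_t,z)$ and $x'$ at $(\theta^\dagger,z')$. As $\hat x-x'=-\xi-v$,
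$$\mp h(\xi_i+v_i)\le-\langle r,\xi\rangle-\langle r,v\rangle+M\tau\le\gamma+\|r\|_*\|v\|_S\le7\sqrt B\,\kappa^{3/2}.$$
The two choices of sign give $|\xi_i|\le\kappa+7\sqrt B\kappa^{3/2}/h$, and this holds for every $i$. ∎

**Proof of Lemma 5.** The player who controls coordinate $i$ has equilibrium payoff $\chi_iV$. If $z_i$ rises by $\ell$ and she keeps her equilibrium strategy, her guaranteed payoff changes by $\ell x_i^\dagger(z)$. The same argument applies in reverse from $z+\ell e_i$. Therefore
$$x_i^\dagger(z)\ \le\ \Delta_i(z):=\chi_i\frac{V(z+\ell e_i)-V(z)}\ell\ \le\ x_i^\dagger(z+\ell e_i).$$
Smoothness now gives $\mathbb E|\Delta_i-x_i^\dagger|\le2\ell/\sigma$.

Since $z$ is uniform on $Z$, a change of variables gives
$$\mathbb E[V(z)\bar m_i(z-\ell e_i)]=\mathbb E[V(z+\ell e_i)\bar m_i(z)].$$
Hence $\mathbb EY=\sum_i\mathbb E[\bar m_i\Delta_i]$. Also, $\bar m_i(z)\ne m_i(z)$ with probability at most $\ell/\sigma$. Each coordinate thus contributes bias at most $2(2\ell/\sigma)+2\ell/\sigma=6\ell/\sigma$. The second moment bound follows from $|Y|\le4N|o|/\ell$. ∎

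**Proof of Theorems 1 and 2.** Assume $\varepsilon\le1\le R$. We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling $\varepsilon$.

*Parameters.* With $L$ as in Lemma 2, set
$$U=2(d+1),\qquad B=\frac{56M(2N+1)}{\varepsilon^2},\qquad h=\Big(\frac\varepsilon{NLB}\Big)^{16},\qquad \kappa=\frac{Lh^{3/4}}\varepsilon,$$
$$\eta=\frac1U\Big(\frac\kappa{UL}\Big)^{4/3},\qquad \tau=\frac{h^2\eta^2}{2MB},\qquad \ell=\frac{\sigma\tau}{48UN},\qquad G=\frac{5UNR}\ell .$$
Take $T\ge(8G/\tau)^2$ and $\alpha=4/(G\sqrt T)$. This threshold for $T$ is polynomial. Substitution gives
$$h\le\kappa\le\varepsilon/\sqrt N,\qquad 2Nh/\sigma\le\varepsilon,\qquad 7\sqrt{NB}\,\kappa^{3/2}/h\le\varepsilon, \tag{5}$$
$$\eta U\le1,\qquad UL(\eta U)^{3/4}=\kappa,\qquad M\tau\le\min\{h^2,\eta^2,\kappa\eta,\varepsilon\},\qquad 2B\tau\le\kappa^2. \tag{6}$$
In particular, each $\hat x_t$ is an $\varepsilon$-equilibrium of $(\theta_t,z_t)$.

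*Step 1: regret.* Assumption 1 and $S\succeq\kappa^2I$ give $|u_{ab}|\le1$, and hence $|u|\le U$. By (6), the weights $\tau/(\kappa\eta)$ and $M\tau/\varepsilon$ are at most $1$.

In both observation models, each coordinate of $\hat g$ or $\hat q$ has root mean square at most $4+R+4NR/\ell\le9NR/\ell$. Its bias, averaged over the current shock, is zero under (1) and at most $6N\ell/\sigma$ for scores. Each vector has at most $(U/2)^2$ coordinates. It therefore has second moment at most $G^2$ and bias of norm at most $\tau/16$.

Both feasible sets have diameter at most $4$. Projection is non-expansive, so
$$|\theta_{t+1}-\theta^\dagger|^2\le|\theta_t-\theta^\dagger|^2-2\alpha\langle\theta^\dagger-\theta_t,\hat g\rangle+\alpha^2|\hat g|^2 .$$
Summing over $t$ gives $\overline{\mathbb E}\langle\theta^\dagger-\theta_t,\hat g\rangle\le4G/\sqrt T\le\tau/2$. Removing the bias costs at most $\tau/4$. The same argument applies to the auditor. With $\tau/4$ to spare for numerical error, we obtain
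$$\overline{\mathbb E}\langle\theta^\dagger-\theta_t,g\rangle\le\tau,\qquad \overline{\mathbb E}\langle\lambda-\lambda_t,q\rangle\le\tau\le\kappa\quad\text{for }\lambda\in\{0,\lambda^\dagger\}. \tag{7}$$

Put $A=1+\overline{\mathbb E}\langle u,\xi\rangle/\kappa$. The auditor's two inequalities say that
$$A\ge0,\qquad A\ge\overline{\mathbb E}\langle u^\dagger,\xi\rangle/\kappa . \tag{8}$$

*Step 2: the residual is bounded on average.* We expand $\langle\theta^\dagger-\theta_t,g\rangle$ term by term. The first term equals $-\langle r,\xi\rangle=\gamma-2M\tau$.

For the second term, apply Lemma 1 to $\tilde x$ at $(\theta_t,z+\eta u)$ and $x^\dagger$ at $(\theta^\dagger,z)$:
$$\langle\theta^\dagger-\theta_t,\Phi(\tilde x)^\top(\tilde x-x^\dagger)\rangle\ge\eta\langle u,x^\dagger-\tilde x\rangle-M\tau\ge\eta\langle u,\xi\rangle-\eta U|\tilde x-\hat x|-M\tau .$$
Since $M\tau\le(\eta U)^2$, we have $|\tilde x-\hat x|\le D_{\theta_t}(z,\eta U)$, however $u$ depends on $z$. Lemma 2 and (6) then give $U\,\mathbb E|\tilde x-\hat x|\le\kappa$. After multiplication by $\tau/(\kappa\eta)$, the second term has average at least $\tau(A-3)$.

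The third term occurs only for scores. Its average is $(M\tau/\varepsilon)W$, where
$$W=\overline{\mathbb E}\big[\langle\theta^\dagger-\theta_t,\phi(\hat x)\rangle\,E\big],\qquad E=V-\hat V.$$
The difference $E-\langle\theta^\dagger-\theta_t,\phi(\hat x)\rangle$ equals $f_{\theta^\dagger}(x^\dagger;z)-f_{\theta^\dagger}(\hat x;z)$, which is at most $2|\xi|$ in absolute value. So the integrand of $W$ is at least $E^2-2|E||\xi|$. Since $|\xi|\le2$,
$$W\ge-4,\qquad W\ge\tfrac12\,\overline{\mathbb E}E^2-4\,\overline{\mathbb E}|\xi| . \tag{9}$$
For Theorem 1, set $W=0$.

Dividing the first inequality of (7) by $\tau$, and using $M\ge2$, we get
$$\overline{\mathbb E}\gamma/\tau+A+(M/\varepsilon)W\le2M+4\le4M .$$
The first two terms are non-negative and $W\ge-4$. Hence $W\le4\varepsilon$ and $\overline{\mathbb E}\gamma/\tau+A\le8M/\varepsilon$. Lemma 3 and (8) now give
$$\overline{\mathbb E}\rho\le56M/\varepsilon .$$

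*Step 3: prediction.* Consider a uniformly random round. By Markov's inequality, $\rho(z)>B$ with probability at most $\varepsilon/(2N+1)$. By smoothness, the corresponding probability at each point $z\pm he_i$ is larger by at most $h/\sigma$. By Lemma 2, each of $D_{\theta_t}(z,h)$ and $D_{\theta^\dagger}(z,h)$ exceeds $\kappa$ with probability at most $\varepsilon$.

The hypotheses of Lemma 4 therefore fail with probability at most $3\varepsilon+2Nh/\sigma\le4\varepsilon$. When they hold, (5) gives $|\xi|\le2\varepsilon$. Since always $|\xi|\le2$,
$$\overline{\mathbb E}|\xi|\le10\varepsilon .$$

Every exact equilibrium of $(\theta_t,z)$ is within $D_{\theta_t}(z,h)$ of $\hat x$, and this diameter has mean at most $\varepsilon$. For scores, (9) gives
$$\overline{\mathbb E}E^2\le2W+8\,\overline{\mathbb E}|\xi|\le88\varepsilon.$$

*Step 4: computation.* Let $\Psi=-\sum_j\log c_j$, whose Hessian is $H$. At any interior point, the unit ellipsoid of $H$ centered there lies in $K$, and hence in the unit ball. Thus $H\succeq I$. Consider the map
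$$x\mapsto\arg\min_y\Big\{\tau\Psi(y)+\langle F_\theta(x)-z,y\rangle+\frac{|y-x|^2}{2\tau}\Big\}=(I+\tau^2\nabla\Psi)^{-1}\big(x-\tau F_\theta(x)+\tau z\big).$$
It sends $K$ into its interior. By monotonicity and Assumption 1, its Lipschitz constant is at most $\sqrt{1+\tau^2}/(1+\tau^2)<1$. Its fixed points are the solutions of (2), so $X_\theta(z)$ exists and is unique.

Iterating the map gives $b$ bits of $X_\theta(z)$ in $O(b/\tau^2)$ steps. Each step minimizes a logarithmic barrier plus a convex quadratic, which takes polynomial time by interior-point methods (Nesterov & Nemirovskii, 1994). A round needs two such equilibria for Theorem 1, and $2(N+1)$ for Theorem 2.

It remains to check precision. Since $\Gamma\le2M\tau+2+2|z|$ on $K$, every slack satisfies
$$c_j(\hat x)\ge\frac{\tau\max_Kc_j}{2M\tau+2+2|z|}.$$
A number of bits polynomial in the parameters and the input length therefore determines $\hat g$ and $\hat q$ to expected error $\tau/16$. This fits within the allowance made in (7). ∎

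**Proof of Theorem 3.** Suppose that such a learner exists. In the games below, $d=n$ and $\theta^\dagger=w/\sqrt n$, while $N$ and $M$ depend only on $k$. We describe the games in unnormalized units. Scaling payoffs and shocks by $\Theta_k(n^{-1/2})$, and strategies by $1/\sqrt2$, gives Assumption 1 and the bounds in Assumption 2, with $\Theta$ the unit ball.

Take $\varepsilon=1/100$. In each part we will have $T_0=O(n^C)$, where the exponent $C$ depends only on the learner. Choose an integer $p>C+1$, take $k$ and $P$ from Assumption 3, and run $T=n^p$ rounds. Round $t$ uses the tuple $I=I_t$, whose label is $\beta=P(w_I)$.

*Parts 1 and 2.* The maximizer chooses a row $b\in\{\pm1\}$. The minimizer chooses column $0$ or a column $y\in\{\pm1\}^k$. Column $0$ pays $0$, and column $y$ pays
$$\begin{cases}c&\text{if }P(y)=b,\\ k-1-\langle y,w_I\rangle&\text{if }P(y)\ne b.\end{cases}$$
These entries are affine in $w$. The second expression equals $-1$ if $y=w_I$ and is at least $1$ otherwise.

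For Part 1, take $c=0$. Row $\beta$ is non-negative, so $(\beta,0)$ is an equilibrium of value $0$, and we let the players choose it. Column $w_I$ pays $0$ against $\beta$ and $-1$ against $-\beta$. Hence $\beta$ is the maximizer's unique optimal strategy. The observation is a function of $\beta$.

For Part 2, take $c=1/3$. Give row $+1$ a bonus $z_0$ and each column $y$ a bonus $z_y$, independently and uniformly in $[-n^{-p-1},n^{-p-1}]$. Every column other than $0$ and $w_I$ is strictly dominated by column $0$.

Let $\pi$ be the weight on row $-\beta$ and $\pi'$ the weight on column $w_I$. Up to a constant, the payoff is
$$-\beta z_0\,\pi+\pi'\Big(\frac{1-4\pi}3-z_{w_I}\Big).$$
If $\beta z_0>0$, the unique equilibrium is $\pi=\pi'=0$. If $\beta z_0<0$, it is $\pi=(1-3z_{w_I})/4$ and $\pi'=3|z_0|/4$. In both cases the value is $O(n^{-p-1})$.

The sampled actions and an independently drawn score bit can thus be simulated from $(\beta,z_0)$, within total variation distance $O(n^{-p-1})$. The total error over all rounds is $o(1)$.

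*Part 3.* The maximizer chooses $y\in\{\pm1\}^k$ and the minimizer chooses $b\in\{\pm1\}$. The payoff is
$$\langle y,w_I\rangle-bP(y)/2,$$
and the bonuses are uniform in $[-1/4,1/4]$, so that $\sigma=\Theta_k(n^{-1/2})$ after scaling. The action $y=w_I$ is strictly dominant, and $b=\beta$ is the unique best response to it. The minimizer's exact strategy is therefore a function of $\beta$.

*The distinguisher.* In all three parts, the player with two actions puts probability at least $3/4-o(1)$ on $\beta$. Run the learner for its polynomial time bound, simulating each observation from that round's label. Before using a label, guess that it is the action to which $\hat x_t$ gives more weight. Accept if at most a quarter of the guesses are wrong.

If the labels are $P(w_{I_t})$, a wrong guess implies $|\hat x_t-x_t^\dagger|\ge1/10$. The expected fraction of wrong guesses is then at most $1/10+o(1)$, so we accept with probability at least $3/5-o(1)$. If the labels are uniform, each is independent of everything used to guess it, and we accept with probability $o(1)$. This contradicts Assumption 3. ∎

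### A.2 Related Work

**Inverse game theory.** Kuleshov & Schrijvers (2015) and Goktas et al. (2024) compute parameters that rationalize a given equilibrium. Barbara et al. (2026) estimate the set of such payoffs from sampled equilibrium actions. Ling et al. (2018) and Liao et al. (2026) learn zero-sum games from entropy-regularized play. Our players are in exact equilibrium, and the barrier is used only inside the algorithm. Bemporad & Tatarenko (2026) fit monotone games to samples of costs or best responses, with a semidefinite formulation in the quadratic case. Neither kind of sample is available to our learner.

**Inverse optimization.** The closest problem to that of Theorem 1 is inverse optimization with noisy data. Aswani et al. (2018) show that convex residual methods, including that of Bertsimas et al. (2015), are inconsistent under measurement noise. They give a consistent formulation, prove it NP-hard for general parameterizations, and solve it by enumeration or after nonparametric denoising. Jabbari et al. (2016) and Tan et al. (2020) study linear programs with unknown constraints, given their optimal solutions. We know of no earlier polynomial-time prediction guarantee for merely monotone games from one noisy observation per game, or for zero-sum games from scores alone.

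**Techniques.** The first term of our update follows the perceptron-type methods of Kakade et al. (2011), Bärmann et al. (2017) and Juditsky & Nemirovski (2019), and the regret calculation is that of Zinkevich (2003). Auditing a predictor with linear tests is the idea behind multiaccuracy (Hébert-Johnson et al., 2018). The perturbation model follows Spielman & Teng (2004). The inequality $Q\ge0$ is Minty's (1962), and the ellipsoids are Dikin's (see Nesterov & Nemirovskii, 1994). Lemma 2 is a quantitative form of the classical regularity of monotone maps (Alberti & Ambrosio, 1999). Lemma 5 combines the envelope theorem for games (Mills, 1956) with integration by parts, as in Stoker (1986) and Flaxman et al. (2005). The new ingredients are the tests quadratic in $\theta^\dagger$, their conversion into parameter updates through a second equilibrium, and Lemmas 3 and 4, which show that these tests force correct predictions.
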